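# The total variation error of the wave function method: a sharp $1/e$ bound for nonresonant functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The wave function method estimates the density of the gradient of a function $S$ by the discrete power spectrum of $\exp(iS/\tau)$, with $\tau\propto 1/N$. Its known guarantees concern bins that stay fixed as $N\to\infty$. We ask how large the error is without bins, that is, in total variation. Let $S$ be defined on a cube, twice continuously differentiable in one dimension or smooth in higher dimensions, with almost everywhere invertible Hessian. Suppose also that $S$ is *nonresonant*, meaning that its stationary points obey no balanced integer relation. This holds for generic $S$, and for every univariate polynomial whose derivative is nonconstant and indecomposable. We prove that the error then converges to an explicit limit, that the limit is less than $1/e$, and that $1/e$ is best possible. The main step is the sharp inequality $\mathbb E\big||X|^2-\mathbb E|X|^2\big|\le\frac2e\,\mathbb E|X|^2$ for a planar random walk $X$ with independent uniform directions and arbitrary fixed step lengths. For resonant functions the error can approach $1$. For every univariate polynomial of degree at least two, its upper limit is at most $2/3$.

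## 1. Introduction

The gradient density of a function $S$ is the density of $\nabla S(x)$ when $x$ is drawn uniformly from the domain. Gurumoorthy, Rangarajan and Corring [7] showed that the power spectrum of $\exp(iS/\tau)$ recovers this density as $\tau\to0$, once it is integrated over a small neighborhood. Gurumoorthy and Rangarajan [6] treated $N$ equally spaced samples in one dimension. They gave an $O(1/N)$ bound for the error integrated over a short interval chosen independently of $N$.

The integration removes the cross terms between distinct points that share a gradient. Yet one advantage claimed in [6] is that no bins have to be selected, and a comparison with histograms in an integrated norm is explicitly left aside there. This raises the question that we study: *how much probability mass does the raw spectrum put in the wrong place?* One might expect nearly all of it to be misplaced when many points interfere. We show that, in the absence of arithmetic coincidences, the limiting fraction is below $1/e$, however many points interfere.

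### 1.1. Main contribution

Let $P$ be the true density and $P_N$ the discrete power spectrum. We study
$$\mathcal E_N=\sup_A\Big|\int_A (P_N-P)\,du\Big|,$$
where $A$ ranges over all measurable sets. The assumptions on $S$ are given in Section 2, and the formal statements are Theorems 5.1, 6.1 and 6.2. They answer the following questions.

1. *Does $\mathcal E_N$ converge?* For nonresonant $S$ it does, in every dimension. The limit is zero exactly when almost every gradient value is attained at most once.
2. *How large can the limit be?* For nonresonant $S$ it is less than $1/e$, and no smaller constant works.
3. *Which functions are nonresonant?* Generic functions are, and so is every univariate polynomial whose derivative is nonconstant and indecomposable.
4. *Is nonresonance needed?* Yes. Without it the error can approach $1$. For univariate polynomials of degree at least two it can exceed $1/e$, but its upper limit never exceeds $2/3$.

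### 1.2. Brief exposition of the result

At a frequency $u$, each solution $x_m$ of $\nabla S(x)=u$ contributes one wave to the Fourier transform. Its intensity is a share $p_m$ of $P(u)$. For nonresonant $S$, the relative phases of these waves become equidistributed as $u$ runs over the frequency grid. Hence $P_N/P$ is asymptotically distributed like
$$W=\Big|\sum_m\sqrt{p_m}\,\xi_m\Big|^2,\tag{1.1}$$
with independent $\xi_m$ uniform on the unit circle. The local error is
$$\mathcal D(p)=\mathbb E(1-W)_+=\tfrac12\,\mathbb E|W-1|.\tag{1.2}$$
With many weak waves $W$ is nearly exponential, and $\mathcal D(p)$ is close to $1/e$. The difficulty is to prove that no choice of weights does worse.

### 1.3. Significance of the result

1. The limit formula rests on familiar ideas. Random superpositions of waves are the standard model of speckle [5] and of semiclassical wave functions [3]. Stationary phase has also been combined with equidistribution to find asymptotic norms of Fourier coefficients [4]. Our main new ingredient is the sharp bound on $\mathcal D(p)$, which we have not found in the literature.

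2. The closest known inequalities are the sharp Khinchin inequalities for the sums in (1.1), due to Sawa [15], König and Kwapień [12], Baernstein and Culverhouse [2], and König [11]. Sawa's bound $\mathbb E\sqrt W\ge\sqrt\pi/2$ and the Cauchy–Schwarz inequality give $\mathcal D(p)\le\sqrt{1-\pi/4}=0.463\ldots$. The optimal constant is $1/e=0.367\ldots$.

3. The bound does not come from a convex ordering between $W$ and the exponential law, because that ordering is false. For two equal weights,
$$\mathbb E(W-\tfrac12)_+=\tfrac13+\tfrac{\sqrt3}{2\pi}>e^{-1/2}.$$
We instead use a Bessel integral of Kluyver's type [10] and estimate a product of characteristic functions, in the manner of Haagerup [8].

4. Whenever the limit of $\mathcal E_N$ is positive, the Cauchy–Schwarz inequality shows that the integrated squared error does not tend to zero. For such functions, the raw spectrum cannot match histograms in the norm discussed in [6].

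**Table 1.** Important symbols.

| Symbol | Meaning |
|---|---|
| $\Omega,\ L,\ H$ | The domain, its side length, and the Hessian of $S$ |
| $x_m(u),\ M(u)$ | The solutions of $\nabla S(x)=u$ and their number |
| $p_m,\ \kappa$ | The share of $P(u)$ due to $x_m$, and $\sum_m p_m^2$ |
| $P,\ P_N,\ \mathcal E_N$ | The true density, the estimate, and their total variation distance |
| $W,\ \mathcal D(p)$ | The random intensity (1.1) and the local error (1.2) |
| $\epsilon_1,\dots,\epsilon_5$ | The error integrals in Table 2 |

## 2. Nature of the function $S$ and the nonresonance condition

Let $\Omega=[-L/2,L/2]^d$. Let $\mathcal X$ be the real space $C^2(\Omega)$ if $d=1$, and $C^\infty(\Omega)$ if $d\ge2$. We call $S\in\mathcal X$ *admissible* if $\det H\ne0$ almost everywhere. The set
$$\mathcal C=\nabla S\big(\partial\Omega\cup\{\det H=0\}\big)$$
is then compact and of measure zero.

A closed cube $U$ disjoint from $\mathcal C$ is called *regular*. Over a slightly larger cube, $\nabla S$ is a proper local diffeomorphism. Hence the solutions of $\nabla S(x)=u$ form finitely many $C^1$ branches $x_1(u),\dots,x_M(u)$ there, possibly none. By the change of variables formula, the gradient density is
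$$P(u)=\frac1{L^d}\sum_{m=1}^{M(u)}\frac1{|\det H(x_m(u))|}.$$
When $M(u)\ge1$, we write $p(u)$ for the probability vector with entries
$$p_m(u)=\frac{1}{L^dP(u)\,|\det H(x_m(u))|}.$$

**Definition 2.1.** An admissible $S$ is *nonresonant* if, for almost every $u\notin\mathcal C$,
$$\sum_m k_mx_m(u)\notin L\mathbb Z^d\quad\text{for all }k\in\mathbb Z^{M(u)}\setminus\{0\}\text{ with }\sum_mk_m=0.$$

The next two lemmas supply nonresonant functions. They are proved in Appendices A.1 and A.2. A polynomial is *indecomposable* if it is not a composition of two complex polynomials of degree at least two. Every polynomial of prime degree is indecomposable.

**Lemma 2.2** [Genericity Lemma]. *The nonresonant functions form a residual subset of $\mathcal X$.*

**Lemma 2.3** [Polynomial Lemma]. *Let $d=1$ and let $S'$ be a polynomial of degree $n\ge1$.*

*(a) On each regular interval, one can assign distinct $n$th roots of unity $\omega_m$ to the branches so that, for $k\in\mathbb Z^M$,*
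$$\sum_m k_m\omega_m\neq0\quad\Longrightarrow\quad\sum_m k_mx_m(u)\notin L\mathbb Z\ \text{ for almost every }u.$$

*(b) If $S'$ is indecomposable, then $S$ is nonresonant.*

## 3. The discrete power spectrum and its error

Fix $B>\max_j\|\partial_jS\|_\infty$. Following [6], set
$$\delta=\frac LN,\qquad \tau=\frac{BL}{\pi N},\qquad h=\frac{2B}N=\frac{2\pi\tau}{L}.$$
Divide $\Omega$ into $N^d$ cubes of side $\delta$, and let $y_n$ run over their centers. For a real weight $\chi$, define
$$F_N^\chi(u)=\frac{\delta^d}{(2\pi\tau L)^{d/2}}\sum_n\chi(y_n)\exp\Big(\frac{i(S(y_n)-u\cdot y_n)}\tau\Big).$$
We write $F_N$ when $\chi=1$.

For $u\in\Lambda=[-B,B)^d$, let $\hat u$ be the grid frequency with coordinates $-B+h\lfloor(u_j+B)/h\rfloor$. The estimator is the step function
$$P_N(u)=|F_N(\hat u)|^2,\qquad u\in\Lambda,$$
whose values are given by one discrete Fourier transform. All lemmas and theorems below also hold, with the same proofs, for the convention $\hat u=u$. That convention gives the discrete time spectrum used in the theorem of [6].

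Parseval's identity reads
$$\int_\Lambda|F_N^\chi(\hat u)|^2\,du=N^{-d}\sum_n\chi(y_n)^2.\tag{3.1}$$
Thus $P_N$ and $P$ are both probability densities on $\Lambda$, and
$$\mathcal E_N=\frac12\int_\Lambda|P_N-P|\,du=\int_\Lambda(P-P_N)_+\,du.\tag{3.2}$$

## 4. Evaluation of the spectrum by stationary phase

Fix a regular cube $U\subset(-B,B)^d$ with $M\ge1$. Put
$$\ell_m(u)=S(x_m(u))-u\cdot x_m(u),$$
so that $\nabla\ell_m=-x_m$. Let $\sigma_m$ be the signature of $H(x_m)$, and define
$$\xi_{m,N}(u)=\exp\Big(\frac{i\ell_m(\hat u)}\tau+\frac{i\pi\sigma_m}4\Big),\qquad W_N(u)=\Big|\sum_m\sqrt{p_m(u)}\,\xi_{m,N}(u)\Big|^2.$$
The following lemmas hold for every admissible $S$. They are proved in Appendices A.3 and A.4.

**Lemma 4.1** [Superposition Lemma]. *As $N\to\infty$, $\|P_N-PW_N\|_{L^1(U)}\to0$.*

**Lemma 4.2** [Phase Lemma]. *Let $k\in\mathbb Z^M$ satisfy $\sum_m k_mx_m(u)\notin L\mathbb Z^d$ for almost every $u\in U$. Then, for every $\psi\in L^1(U)$,*
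$$\int_U\psi\prod_m\xi_{m,N}^{k_m}\,du\to0.$$

## 5. Bound on the mean deviation of the random intensity

**Theorem 5.1.** *For every finite probability vector $p$, with $\kappa=\sum_mp_m^2$,*
$$\mathcal D(p)\le\frac1e-\frac{\kappa}{1000}.$$
*Moreover, $\mathcal D(p)\to1/e$ as $\max_mp_m\to0$. Consequently, for $X=\sum_m a_m\xi_m$ with arbitrary complex coefficients,*
$$\mathbb E\big||X|^2-\mathbb E|X|^2\big|\le\frac2e\,\mathbb E|X|^2,$$
*and the constant $2/e$ is best possible.*

*Proof.* Order the weights so that $p_1\ge p_2\ge\cdots$. Expanding (1.1) gives $\mathbb EW=1$ and $\operatorname{Var}W=1-\kappa$.

As $p_1\to0$, Lindeberg's theorem shows that $W$ converges in law to a standard exponential variable. Hence
$$\mathcal D(p)\to\int_0^1(1-w)e^{-w}\,dw=\frac1e.$$
The assertion about $X$ follows from the first two assertions by scaling and rotation invariance. It remains to prove the upper bound.

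**Case (i): $\kappa\ge3/8$.** For a uniform angle $\theta$ and real $A,C$, we have
$$\mathbb E|A+C\cos\theta|\le\big(A^2+4C^2/\pi^2\big)^{1/2}.\tag{5.1}$$
It suffices to check this for $C=1$ and $0\le A\le1$, since the left side equals $|A|$ when $|A|\ge|C|$. There the left side is
$$g(A)=\frac2\pi\Big(\sqrt{1-A^2}+A\arcsin A\Big).$$
We have $0\le g'(A)=\frac2\pi\arcsin A\le A$ and $g\le g(1)=1$. Thus $(g^2)'\le2A$, and (5.1) follows from $g(0)=2/\pi$.

Put $b=p_1$ and $Y=\sum_{m\ge2}\sqrt{p_m}\,\xi_m$. Given $Y$, the variable $W-1$ has the law of $A+C\cos\theta$, where
$$A=|Y|^2-(1-b),\qquad C=2\sqrt b\,|Y|.$$
Also $\mathbb EA^2+\frac12\mathbb EC^2=1-\kappa$ and $\mathbb EC^2=4b(1-b)$. By (5.1) and Jensen's inequality,
$$4\mathcal D(p)^2\le1-\kappa-\Big(2-\frac{16}{\pi^2}\Big)b(1-b)\le1-\kappa-0.378\,b(1-b).$$

Now $b^2\le\kappa\le b$. If $b\le5/8$, then
$$\kappa+0.378\,b(1-b)\ge\tfrac38+0.378\cdot\tfrac{15}{64}>0.463.$$
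If $b\ge5/8$, the same lower bound holds because $b^2+0.378\,b(1-b)$ is increasing. Hence
$$\mathcal D(p)\le\tfrac12\sqrt{0.537}<\frac1e-\frac1{1000}.$$

**Case (ii): $\kappa\le3/8$.** With $J_\nu$ denoting the Bessel functions, define
$$f(y)=J_0(2\sqrt y),\qquad \Phi(y)=\prod_mf(p_my),\qquad K(y)=\frac{J_2(2\sqrt y)}{y}=\sum_{n\ge0}\frac{(-y)^n}{n!\,(n+2)!}.$$
We use the absolutely convergent integral [16, §13.4]
$$(1-\rho^2)_+=2\int_0^\infty J_2(r)J_0(\rho r)\,\frac{dr}r.$$
By independence and rotation invariance, $\mathbb EJ_0(r\sqrt W)=\prod_mJ_0(r\sqrt{p_m})$. The substitution $y=r^2/4$ therefore gives $\mathcal D(p)=\int_0^\infty K\Phi\,dy$.

Termwise integration gives
$$\int_0^\infty Ke^{-y}\,dy=\int_0^\infty Ky^2e^{-y}\,dy=\frac1e.\tag{5.2}$$
Thus, with $G(y)=(e^{-y}-\Phi(y))/\kappa$,
$$\frac{1/e-\mathcal D(p)}\kappa=\int_0^\infty KG\,dy.\tag{5.3}$$

Let $\beta_1=6.593\ldots$ and $\beta_2=17.712\ldots$ be the first two zeros of $K$. The kernel is positive on $[0,\beta_1)$. The next two lemmas are proved in Appendices A.5 and B.

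**Lemma 5.2** [Characteristic Function Lemma]. *If $\kappa\le3/8$, then*

*(a)* $\ G(y)\ge\frac14\min(y,\frac{11}4)^2e^{-y}-\frac83(0.3y-1)_+^2e^{-0.4y}$ *for $0\le y\le\beta_1$;*

*(b)* $\ |G(y)|\le\frac12y^2e^{-y}+0.1964$ *for $y\ge\beta_1$;*

*(c)* $\ |G(y)|\le\frac12y^2e^{-y}+2.81\,(4y)^{-2/3}$ *for $y\ge\beta_2$.*

**Lemma 5.3** [Error Integral Lemma]. *The bounds in Table 2 hold.*

**Table 2.** Bounds on the error integrals.

| Integral | Upper bound |
|---|---|
| $\epsilon_1=\int_{11/4}^{\beta_1}K(y)\,(y^2-\frac{121}{16})e^{-y}\,dy$ | $0.0313$ |
| $\epsilon_2=\frac83\int_0^{\beta_1}K(y)\,(0.3y-1)_+^2e^{-0.4y}\,dy$ | $0.0087$ |
| $\epsilon_3=\int_{\beta_1}^\infty\lvert K(y)\rvert\,y^2e^{-y}\,dy$ | $0.0039$ |
| $\epsilon_4=0.1964\int_{\beta_1}^{\beta_2}\lvert K(y)\rvert\,dy$ | $0.0387$ |
| $\epsilon_5=2.81\int_{\beta_2}^\infty\lvert K(y)\rvert\,(4y)^{-2/3}\,dy$ | $0.0328$ |

By Lemma 5.2(a) and (5.2),
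$$\int_0^{\beta_1}KG\,dy\ge\frac14\Big(\frac1e-\epsilon_1-\epsilon_3\Big)-\epsilon_2>0.07446.$$
By parts (b) and (c),
$$\Big|\int_{\beta_1}^\infty KG\,dy\Big|\le\frac{\epsilon_3}2+\epsilon_4+\epsilon_5\le0.07345.$$
The difference exceeds $0.001$, so (5.3) completes the proof. ∎

## 6. Total variation error of the wave function method

**Theorem 6.1.** *Let $S$ be admissible and nonresonant. Then*
$$\lim_{N\to\infty}\mathcal E_N=\mathcal E(S):=\int_{\{P>0\}}P(u)\,\mathcal D(p(u))\,du<\frac1e.$$
*The limit vanishes if and only if $M(u)\le1$ almost everywhere. In every dimension, the supremum of $\mathcal E(S)$ over nonresonant polynomials is $1/e$.*

*Proof.* Fix a regular cube $U$ with $M\ge1$. The function
$$\Psi(u,\xi)=P(u)\Big(1-\Big|\sum_m\sqrt{p_m(u)}\,\xi_m\Big|^2\Big)_+$$
is continuous on $U\times\mathbb T^M$. It is unchanged when all the $\xi_m$ are rotated together. Its Fejér means in $\xi$ therefore converge uniformly and contain only monomials $\prod_m\xi_m^{k_m}$ with $\sum_m k_m=0$.

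By nonresonance, Lemma 4.2 applies to each nonconstant monomial of this kind. Together with Lemma 4.1, this gives
$$\int_U(P-P_N)_+\,du=\int_UP\,(1-W_N)_+\,du+o(1)\longrightarrow\int_UP\,\mathcal D(p)\,du.$$

Up to a null set, $\Lambda$ is a countable union of regular cubes with disjoint interiors. The contribution of each cube to (3.2) is at most $\int_UP$, and these bounds sum to one. Dominated convergence proves the limit formula.

Theorem 5.1 gives $\mathcal E(S)<1/e$. Since $\operatorname{Var}W=1-\kappa$, we have $\mathcal D(p(u))=0$ exactly when $M(u)=1$. This proves the criterion for a vanishing limit.

For sharpness, rescale so that $L=2$. In one dimension, let $S'$ be the Chebyshev polynomial $T_n$, with $n$ an odd prime. Then $S$ is nonresonant by Lemma 2.3. For $u=\cos\theta$ with $0<\theta<\pi$, the branches are
$$x_m=\cos\varphi_m,\qquad\varphi_m=\frac{\theta+2\pi m}n,\qquad0\le m<n.$$
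Since $|T_n'(x_m)|=n\sin\theta/|\sin\varphi_m|$,
$$p_m=\frac{|\sin\varphi_m|}{\sum_l|\sin\varphi_l|}\le\frac1{\sum_l\sin^2\varphi_l}=\frac2n.\tag{6.1}$$
By Theorem 5.1, $\mathcal E(S)\to1/e$ as $n\to\infty$.

In higher dimensions, add half the sum of the squares of the remaining coordinates. This preserves both nonresonance and the weights. ∎

For polynomials in one variable, a weaker bound holds without any assumption on resonances.

**Theorem 6.2.** *If $d=1$ and $S$ is a polynomial of degree at least two, then $\limsup_{N\to\infty}\mathcal E_N\le2/3$.*

*Proof.* Fix a regular interval $U$ with $M\ge1$, and take the roots of unity $\omega_m$ from Lemma 2.3(a). They are distinct, so Lemma 4.2 gives $\int_UPW_N\to\int_UP$.

Next expand $W_N^2$ as a sum over quadruples $(a,b,a',b')$. A term can survive in the limit only if
$$\omega_a+\omega_b=\omega_{a'}+\omega_{b'}.$$
A nonzero complex number is a sum of two unimodular numbers in at most one unordered way. Hence either $\{a,b\}=\{a',b'\}$, or both pairs are antipodal.

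The terms of the first kind sum to $2-\kappa$. The moduli of the terms of the second kind sum to at most
$$\Big(\sum_{\omega_b=-\omega_a}\sqrt{p_ap_b}\Big)^2\le1.$$
Therefore $\limsup\int_UPW_N^2\le3\int_UP$.

For $w\ge0$ we have $(1-w)_+\le(1-w/3)^2$. Lemma 4.1 now gives
$$\limsup_{N\to\infty}\int_U(P-P_N)_+\le\Big(1-\frac23+\frac39\Big)\int_UP=\frac23\int_UP.$$
Sum over regular intervals, using the same domination as in Theorem 6.1. ∎

## 7. Worked examples

In the first two cases $\Omega=[-1,1]$.

### 7.1. Case study 1: a cubic

Let $S(x)=x^3/3$. Its derivative has prime degree, so $S$ is nonresonant. There are two branches of equal weight, and $W$ has the law of $1+\cos\theta$. Hence $\mathcal E_N\to1/\pi=0.318\ldots$. A single inflection point already produces most of the largest nonresonant error.

### 7.2. Case study 2: a resonant polynomial

Let $S(x)=\int_0^xT_n$, where $n\ge4$ is a power of two. With the labels used in (6.1), the oddness of $S$ gives
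$$x_{m+n/2}=-x_m,\qquad p_{m+n/2}=p_m,\qquad \xi_{m+n/2,N}=\overline{\xi_{m,N}}.$$
The number $e^{2\pi i/n}$ has degree $n/2$ over $\mathbb Q$. Thus, for every nonzero integer vector $k$, the analytic function
$$\sum_{m<n/2}k_mx_m=\operatorname{Re}\Big(e^{i\theta/n}\sum_{m<n/2}k_me^{2\pi im/n}\Big)$$
is nonconstant.

By Lemma 4.2, the first $n/2$ phases are jointly equidistributed. The proof of the limit formula therefore applies with
$$W=\Big(2\sum_{m<n/2}\sqrt{p_m}\,\operatorname{Re}\xi_m\Big)^2.$$
By (6.1), this tends in law as $n\to\infty$ to $Z^2$, with $Z$ a real standard Gaussian. Hence
$$\lim_{n\to\infty}\lim_{N\to\infty}\mathcal E_N=\mathbb E(1-Z^2)_+=\sqrt{\frac2{\pi e}}=0.483\ldots.$$
So the bound $1/e$ can fail for a polynomial with decomposable derivative.

### 7.3. Case study 3: a periodic function

Let $L=1$ and $S(x)=\sin(2\pi qx)$ for a positive integer $q$. Let $N$ run through the multiples of $2q$. The samples have period $N/q$, so their discrete Fourier transform vanishes except at every $q$th frequency.

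The step function $P_N$ therefore vanishes on sets whose indicators converge weakly to $1-1/q$. Along this sequence, $\liminf\mathcal E_N\ge1-1/q$. No bound below $1$ holds for all admissible functions.

## 8. Discussion

For nonresonant functions, the cross terms that disappear on fixed bins leave a definite error in total variation. That error is an average of the local quantity $\mathcal D(p)$, and it does not depend on $B$. Its supremum $1/e$ is approached when many weak waves interfere.

We have not obtained a rate of convergence for $\mathcal E_N$. We have also not determined the best constant over all univariate polynomials. Theorem 6.2 and Section 7.2 place it between $\sqrt{2/(\pi e)}$ and $2/3$.

## Appendix A. Proof of lemmas

### A.1. Proof of the Genericity Lemma

The measure of $\{\det H=0\}$ is an upper semicontinuous function of $S$. By Fubini's theorem, it vanishes at $S+t|x|^2/2$ for almost every $t$. So the admissible functions form a dense $G_\delta$ set.

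Fix a vector $k\in\mathbb Z^M$ with $k_1\ne0$, disjoint closed balls $Q_1,\dots,Q_M$ in the interior of $\Omega$, and a closed ball $V$. Take all centers and radii rational. Let $\mathcal O$ be the open set of those $S$ for which, for each $m$, $\nabla S$ restricts to a $C^1$ embedding of $Q_m$ and $V\subset\nabla S(\operatorname{int}Q_m)$.

On $\mathcal O$, the branches $x_m:V\to Q_m$ depend continuously on $S$ in the uniform norm. Hence
$$\rho(S)=\Big|\Big\{u\in V:\sum_m k_mx_m(u)\in L\mathbb Z^d\Big\}\Big|$$
is upper semicontinuous on $\mathcal O$.

Choose a smooth $\psi$ equal to one near $Q_1$, and zero near $\partial\Omega$ and the other balls. Put $S_t(x)=S(x-t\psi(x)e_1)$. Then $S_t\to S$ in $\mathcal X$ as $t\to0$. For small $t$, this replaces $x_1(u)$ by $x_1(u)+te_1$ and leaves the other branches unchanged.

The sets defining $\rho(S_t)$ are disjoint for distinct small $t$. Thus $\rho(S_t)=0$ for all but countably many such $t$. It follows that each set $\{S\in\mathcal O:\rho(S)\ge1/j\}$ is nowhere dense. Every admissible resonant function belongs to one of these countably many sets. ∎

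### A.2. Proof of the Polynomial Lemma

We use monodromy to study linear relations among inverse branches, as is done in the polynomial moment problem [13].

The branches are analytic on a regular interval. If $\sum_m k_mx_m$ lies in $L\mathbb Z$ on a set of positive measure, it is therefore constant.

Choose a point of the interval that is not a complex critical value of $S'$. The real branches are among the $n$ inverse germs at this point. Continue all these germs along one path that avoids the critical values and ends along the positive real axis. There they satisfy
$$x_m(u)=c\,\omega_mu^{1/n}(1+o(1))\qquad(u\to+\infty),$$
where $c\ne0$ and the $\omega_m$ are the distinct $n$th roots of unity. A constant combination must have $\sum_m k_m\omega_m=0$. This proves (a).

For (b), let $\mathcal V$ be the space of $k\in\mathbb Q^n$ such that $\sum_m k_m=0$ and $\sum_m k_mx_m$ is constant. It suffices to show that $\mathcal V=0$. This is clear for $n=1$. If $n$ is prime, $\sum_m k_m\omega_m=0$ forces all the $k_m$ to be equal, so again $\mathcal V=0$.

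Suppose that $n$ is composite. The monodromy group of an indecomposable polynomial is primitive [14], and a loop around infinity gives an $n$-cycle in it. By Schur's theorem, a primitive group of composite degree $n$ that contains an $n$-cycle is doubly transitive [17, Theorem 25.3]. Such a group acts irreducibly on $\{k:\sum_m k_m=0\}$.

The subspace $\mathcal V$ is invariant under monodromy. It is proper, because $x_1-x_2$ is nonconstant. Hence $\mathcal V=0$. ∎

### A.3. Proof of the Superposition Lemma

Let $U'\subset(-B,B)^d$ be a regular cube containing $U$ in its interior. Take a smooth $\chi$ with $0\le\chi\le1$, compactly supported in the interior of $\Omega$ and equal to one near every $x_m(U')$. Define
$$I(v)=(2\pi\tau L)^{-d/2}\int\chi(x)e^{i(S(x)-v\cdot x)/\tau}\,dx.$$
Poisson summation gives
$$F_N^\chi(v)=\sum_{l\in\mathbb Z^d}c_l\,I(v+2Bl),\qquad c_0=1,\quad|c_l|=1.$$

For $l\ne0$ and $v\in U'$, the choice of $B$ ensures that $|\nabla S-v-2Bl|\ge c|l|$ for some $c>0$. If $d\ge2$, repeated integration by parts shows that the terms with $l\ne0$ sum to $o(1)$.

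If $d=1$, put $q=S'-v-2Bl$. One integration by parts gives a factor $O(\sqrt\tau)$ times an integral with amplitude $\chi'/q-\chi S''/q^2$. Integrating the first of these terms by parts again gives $I(v+2Bl)=O(\sqrt\tau/l^2)$. So the terms with $l\neq0$ again sum to $o(1)$.

For the remaining term, uniformly in $v\in U'$,
$$I(v)=\sqrt{P(v)}\sum_m\sqrt{p_m(v)}\,e^{i\ell_m(v)/\tau+i\pi\sigma_m/4}+o(1).\tag{A.1}$$
For smooth $S$, this is the stationary phase formula [9, §7.7].

For $d=1$ and $S\in C^2$, choose a fixed small $\eta$ such that $\chi=1$ and $|S''|$ is bounded below within distance $\eta$ of each $x_m(v)$. We split the integral into three parts.

- The part outside these neighborhoods contributes $O(\sqrt\tau)$, by integration by parts.
- The parts where $R\sqrt\tau\le|x-x_m|\le\eta$ contribute $O(1/R)$, by van der Corput's first derivative test.
- Where $|x-x_m|\le R\sqrt\tau$, substitute $x=x_m+\sqrt\tau z$. Uniform continuity of $S''$ gives the Fresnel integral over $[-R,R]$, with error $o(1)$.

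Letting $\tau\to0$ and then $R\to\infty$ proves (A.1).

Now put $v=\hat u$. By continuity of the amplitudes,
$$F_N^\chi(\hat u)-\sqrt{P(u)}\sum_m\sqrt{p_m(u)}\,\xi_{m,N}(u)\to0$$
uniformly on $U$. By (3.1), the squared $L^2(\Lambda)$ norm of $F_N^{1-\chi}(\hat u)$ tends to $L^{-d}\int_\Omega(1-\chi)^2$. This can be made arbitrarily small by the choice of $\chi$. The displayed convergence therefore holds in $L^2(U)$ with $F_N$ in place of $F_N^\chi$. Taking squared moduli proves the lemma. ∎

### A.4. Proof of the Phase Lemma

Write $g_N=\prod_m\xi_{m,N}^{k_m}$ and $z=\sum_m k_mx_m$. Shifting $u$ by $he_j$ shifts $\hat u$ by the same amount. Since $\nabla\ell_m=-x_m$ and $h/\tau=2\pi/L$,
$$g_N(u+he_j)=\big(e^{-2\pi iz_j(u)/L}+o(1)\big)\,g_N(u)$$
uniformly on $U$.

The $g_N$ are bounded and $h\to0$. Hence every weak-$*$ limit point $g$ satisfies $g=e^{-2\pi iz_j/L}g$ for all $j$. Since $z\notin L\mathbb Z^d$ almost everywhere, $g=0$. ∎

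### A.5. Proof of the Characteristic Function Lemma

The facts about Bessel functions used here are collected in Appendix B. The product formula and power series of $J_0$ give
$$f(z)=\prod_i\Big(1-\frac z{\alpha_i}\Big),\qquad\sum_i\alpha_i^{-1}=1,\qquad\sum_i\alpha_i^{-2}=\frac12,\tag{A.2}$$
where $1.445<\alpha_1<1.446$ and $\alpha_2>7.6$. In particular, $0\le f(z)\le e^{-z}$ on $[0,\alpha_1]$.

For fixed $y$, let $\nu$ be the number of indices with $p_my\ge\alpha_1$.

**Proof of (a).** We must show that
$$\Phi(y)\le e^{-y}\Big(1-\frac\kappa4\min\big(y,\tfrac{11}4\big)^2\Big)+\frac{8\kappa}3(0.3y-1)_+^2e^{-0.4y}.\tag{A.3}$$
Both terms on the right are nonnegative. Since $y<6.6<\min(\alpha_2,5\alpha_1)$, we have $\nu\le4$ and $(-1)^\nu\Phi\ge0$. This settles odd $\nu$.

Let $\nu=0$. Jensen's inequality gives $\sum_m p_m^{l+1}\ge\kappa^l$, so (A.2) yields
$$-\log\big(e^y\Phi(y)\big)\ge\frac{\kappa y^2}4+\sum_{l\ge2}\frac{\kappa^ly^{l+1}}{(l+1)\alpha_1^{l+1}}.$$
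Suppose first that $y\le11/4$. Then $y/4\le1/\alpha_1$. Also $\alpha_1^2<4l/(l+1)$ for $l\ge2$. Hence the $l$th term of the sum is at least $(\kappa y^2/4)^l/l$, and
$$e^y\Phi(y)\le1-\frac{\kappa y^2}4.$$
By (A.2), $e^y\Phi(y)$ decreases for as long as $\nu=0$. This proves (A.3) for $y>11/4$ as well.

Let $\nu\in\{2,4\}$. For $0\le z\le\alpha_2$, (A.2) gives
$$e^z|f(z)|\le|1-z/\alpha_1|\,e^{z/\alpha_1}.$$
The right side is at most one when $z\le1.2\,\alpha_1$. This covers $z=p_my$ for every $m\ge3$, because when $\nu=4$ we have $3p_3y+\alpha_1\le y<6.6$.

Put $\zeta=(p_1+p_2)y/(2\alpha_1)$ and $\lambda=\sqrt{8\kappa/3}\le1$. Then
$$1\le\zeta\le\frac{\sqrt{\kappa/2}\;y}{\alpha_1}\le0.3\lambda y.$$
The arithmetic–geometric mean inequality gives
$$e^y\Phi(y)\le(\zeta-1)^2e^{2\zeta}\le\lambda^2(0.3y-1)^2e^{0.6y},$$
which proves (A.3).

**A reduction for (b) and (c).** If $\nu=0$, then $e^y\Phi$ is a product of factors $(1-\zeta)e^\zeta$ with $\zeta=p_my/\alpha_i\in[0,1)$. Each factor lies in $[1-\zeta^2,1]$, and the numbers $\zeta^2$ sum to $\kappa y^2/2$. Hence $|G|\le\frac12y^2e^{-y}$.

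If $\nu\ge1$, then $\kappa y^2\ge\alpha_1^2>2$, so
$$|G|\le\tfrac12y^2e^{-y}+|\Phi|/\kappa.$$
It remains to bound $|\Phi|/\kappa$ when $\nu\ge1$.

**Proof of (b).** Put $v=p_1+\dots+p_\nu$. Then $v^2\le\nu\kappa$ and $vy\ge\nu\alpha_1$. Since $|f|\le0.403$ on $[\alpha_1,\infty)$,
$$\frac{|\Phi|}\kappa\le\nu\,(0.403)^\nu\,\frac{e^{-(1-v)y}}{v^2}.$$
As a function of $v$, the right side is log-convex, and it is increasing for $vy\ge2$. We use $y\ge6.59$.

- If $\nu\ge3$, replace $v$ by $1$. The result is at most $3(0.403)^3<0.1964$.
- If $\nu=2$, replace $v$ by its upper bound $\sqrt3/2$. The result is less than $0.18$.
- If $\nu=1$, then $\alpha_1/y\le v\le\sqrt{3/8}$. The values at these endpoints are less than $0.05$ and $0.09$, respectively.

**Proof of (c).** The bound $|J_0(r)|\le\sqrt{2/(\pi r)}$ says that
$$|f(z)|\le e^{-z\gamma(z)},\qquad\gamma(z)=\frac{\log(\pi^2z)}{4z}.$$
The function $\gamma$ is convex and decreasing on $[1,\infty)$. Let $t$ be its tangent line at $z_0=\max(1,\kappa y)$. Then $t\le\gamma$ on $[1,\infty)$. On $[0,1]$ we have
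$$t(z)\le t(0)\le\gamma(1)-\gamma'(1)=\log\pi-\tfrac14<1,$$
and there $|f(z)|\le e^{-z}$. Hence $|f(z)|\le e^{-zt(z)}$ for all $z\ge0$. Since $t$ is affine,
$$|\Phi(y)|\le\exp\Big(-y\sum_mp_m\,t(p_my)\Big)=e^{-y\,t(\kappa y)}.$$

If $\kappa y\le1$, this is at most $e^{-\gamma(1)y}\le e^{-y/2}$. Using $\kappa y^2>2$ and $y\ge17.7$, we get
$$|\Phi|/\kappa\le\tfrac12y^2e^{-y/2}<2.81\,(4y)^{-2/3}.$$

If $\kappa y\ge1$, we get $|\Phi|/\kappa\le Q(\kappa)$, where $Q(q)=q^{-1}(\pi^2qy)^{-1/(4q)}$. We have
$$(\log Q)'(q)=\frac{\log(\pi^2qy)-1-4q}{4q^2}.$$
The numerator is concave in $q$, and it is positive at $q=1/y$ and at $q=3/8$. Therefore
$$Q(\kappa)\le Q(3/8)=\frac83\Big(\frac{3\pi^2}{32}\Big)^{-2/3}(4y)^{-2/3}<2.81\,(4y)^{-2/3}.\qquad∎$$

## Appendix B. Bounds on the errors $\epsilon_1,\dots,\epsilon_5$

We use the following tabulated values, rounded to five decimals [1, Table 9.5].

- The first two zeros of $J_0$ are $2.40483$ and $5.52008$.
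- Beyond the first zero, $|J_0|$ is largest at the first minimum, where $J_0=-0.40276$.
- The first two positive zeros of $J_2$ are $r_1=5.13562$ and $r_2=8.41724$, so that $\beta_i=r_i^2/4$.
- At these zeros, $J_1(r_1)=-0.33967$ and $J_1(r_2)=0.27138$.

We also use the bounds [16, §13.74]
$$J_0(r)^2\le\frac2{\pi r}\quad(r>0),\qquad\frac2{\pi r}\le J_2(r)^2+Y_2(r)^2\le\frac2{\pi\sqrt{r^2-4}}\quad(r>2).\tag{B.1}$$

**The errors $\epsilon_1$ and $\epsilon_2$.** We have $K(y)=\frac12\prod_i(1-y/\beta_i)$ with $\sum_i\beta_i^{-1}=1/3$. Since $1/3-1/\beta_1>0.18$,
$$0\le K(y)\le\frac{6.6-y}{13.2}\,e^{-0.18y}\qquad(0\le y\le\beta_1).$$
With $w=ca$, elementary integration gives
$$I_1(c,a):=\int_0^az(a-z)e^{-cz}\,dz=c^{-3}\big[w-2+e^{-w}(w+2)\big],$$
$$I_2(c,a):=\int_0^az^2(a-z)e^{-cz}\,dz=c^{-4}\big[2w-6+e^{-w}(w^2+4w+6)\big].$$
In particular,
$$I_1(1.18,3.85)<1.591,\qquad I_2(1.18,3.85)<1.838,\qquad I_2(0.58,\tfrac{49}{15})<3.28.$$
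Substituting $y=\frac{11}4+z$ and $y=\frac{10}3+z$, respectively, we obtain
$$\epsilon_1\le\frac{e^{-3.245}}{13.2}\,(1.838+5.5\cdot1.591)<0.0313,$$
$$\epsilon_2\le\frac83\cdot\frac{0.09}{13.2}\,e^{-29/15}\cdot3.28<0.0087.$$

**The error $\epsilon_3$.** By (B.1), $|J_2(r)|\le0.367$ for $r\ge r_1$. Hence
$$\epsilon_3\le0.367\int_{6.593}^\infty ye^{-y}\,dy=0.367\cdot7.593\,e^{-6.593}<0.0039.$$

**The error $\epsilon_4$.** Since $(J_1/r)'=-J_2/r$ and $J_2<0$ on $(r_1,r_2)$,
$$\int_{\beta_1}^{\beta_2}|K|\,dy=\frac{2J_1(r_2)}{r_2}-\frac{2J_1(r_1)}{r_1}<0.197.$$
Thus $\epsilon_4<0.1964\cdot0.197<0.0387$.

**The error $\epsilon_5$.** Put $\mu(r)=\frac{\pi r}2(J_2^2+Y_2^2)$. By (B.1), $1\le\mu\le1.03$ on $[r_2,\infty)$. The Wronskian identity $J_2Y_2'-J_2'Y_2=2/(\pi r)$ gives
$$|J_2(r)|=\sqrt{\frac{2\mu}{\pi r}}\,|\sin\vartheta(r)|,\qquad\vartheta(r_2)=0,\qquad\vartheta'=\frac1\mu.$$
In particular $r\ge r_2+\vartheta$ and $dr=\mu\,d\vartheta$. Therefore
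$$\epsilon_5=5.62\int_{r_2}^\infty|J_2(r)|\,r^{-7/3}\,dr\le5.62\sqrt{\frac2\pi}\,(1.03)^{3/2}\int_0^\infty\frac{|\sin\vartheta|}{(r_2+\vartheta)^{17/6}}\,d\vartheta.$$

On each interval between consecutive zeros of the sine, the function $|\sin\vartheta|-2/\pi$ is orthogonal to affine functions and has sign pattern $-,+,-$. Its integral against a convex weight is therefore nonpositive, as one sees by subtracting from the weight its chord through the two sign changes. We may thus replace $|\sin\vartheta|$ by $2/\pi$, which gives
$$\epsilon_5\le5.62\,\Big(\frac{2.06}\pi\Big)^{3/2}\,\frac6{11}\,(8.417)^{-11/6}<0.0328.$$
This completes the proof of Lemma 5.3. ∎
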